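\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eig}{\operatorname{eig}_{\min}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ts}{\theta^\star}
\newcommand{\ms}{\mu^\star}
\newcommand{\es}{\eta^\star}
\newcommand{\MLE}{\widehat\theta_T}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\sint}{\sum_i\int_0^T}
\newcommand{\e}{\mathbf e}
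\newcommand{\kk}{\mathsf k}

\title{Hawkes process with a covariate-driven baseline:\\
likelihood inference without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spontaneous rate of a self-exciting system often depends on a covariate that
never reaches equilibrium. For multivariate Hawkes processes with a
covariate-driven baseline, Sadeler Perrin, Bonnet, Dion-Blanc and Samson proved
asymptotic normality of the maximum likelihood estimator, with convergence of
polynomial moments. They assume a geometrically ergodic elliptic diffusion, an
exponential kernel, and a baseline bounded above and below. We replace these
hypotheses by information conditions on the kernel and on the observed covariate
path. We obtain a finite-sample Gaussian tail bound, asymptotic normality, and
convergence for test functions of Gaussian growth. For generalized linear
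baselines with bounded features and an arbitrary exogenous covariate, asymptotic
normality holds if and only if the smallest eigenvalue of the Gram matrix
diverges. Otherwise no consistent estimator exists. For nonlinear baselines, we
treat general ergodic covariates and null recurrent ones. With a planar Brownian
covariate, a place field is estimated at rate $\sqrt{\log T}$ with a mixed normal
limit, while the kernel is estimated at rate $\sqrt T$. The same Wald tests are
valid in all these regimes.
\end{abstract}

\noindent\emph{Keywords:} Hawkes process with covariate, non-ergodic inference,
maximum likelihood estimation, convergence of moments, null recurrence,
statistical testing.

\section{Introduction}

Neurons, epidemics and order books produce events that trigger further events, on
top of a spontaneous activity that depends on the environment. When the
environment is recorded as a covariate $X$, a natural model for the counts
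$N=(N_1,\dots,N_d)$ is the Hawkes process with intensity
\begin{equation}\label{eq:model}
\lambda^\star_i(t)=g^\star_i(X(t^-))+\sum_{j=1}^d\int_{(0,t)}h^\star_{ij}(t-s)\,dN_j(s),
\qquad i=1,\dots,d .
\end{equation}
Sadeler Perrin, Bonnet, Dion-Blanc and Samson \cite{SBDS} study this model when
$X$ is a diffusion. In their guiding example $N$ is the spike train of a place
cell and $X$ is the position of the animal. Their main result
\cite[Theorem 4.7]{SBDS} states that the Maximum Likelihood Estimator (MLE) on
$[0,T]$ satisfies
\begin{equation}\label{eq:source}
\E\big[\psi\big(\sqrt T(\MLE-\ts)\big)\big]\longrightarrow
\E\big[\psi(\Gamma^{-1/2}\xi)\big],\qquad \xi\sim\mathcal N(0,\Id),
\end{equation}
for smooth $\psi$ of polynomial growth, where $\Gamma$ is the stationary Fisher
information. It requires an elliptic and geometrically ergodic diffusion,
exponential kernels, and baselines that are bounded above, bounded away from zero
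and four times differentiable in the parameter.

Many covariates are not ergodic. An animal exploring new ground returns to a
given place less and less often, and a stimulus may follow any schedule fixed in
advance. The information on the baseline then grows at different speeds in
different directions, and it may have no deterministic equivalent. Our goal is to
determine when the MLE is still asymptotically normal.

\subsection*{State of the Art}

Ogata \cite{Ogata} proved asymptotic normality of the MLE for stationary point
processes. Clinet and Yoshida \cite{CY} added convergence of moments under a
quantitative ergodicity condition, and Clinet \cite{Clinet} treated marked
processes. The proof of \eqref{eq:source} consists in checking the conditions of
\cite{CY}. For constant baselines, Potiron \cite{Potiron} obtains a central limit
theorem with general kernels, including power laws. For kernels with compact
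support, Davis and Kresin \cite{DK} also bound the error by $\sqrt{\log T/T}$
outside an event of polynomially small probability.

Baselines that vary in time have been handled through a rescaling that makes the
process locally stationary, by Kwan, Chen and Dunsmuir \cite{KCD} and by
Deschatre, Gruet and Lotz \cite{DGL}. Jung and Lee \cite{JL} study Whittle
estimation with a latent stationary baseline. All these results rest on a
stationary approximation and give one rate for all parameters. Meanwhile,
log-linear baselines with observed covariates are used in applications, see for
instance \cite{ADMK}.

More is known without self-excitation. The role of the smallest eigenvalue of the
design goes back to Eicker \cite{Eicker} for linear models and to Fahrmeir and
Kaufmann \cite{FK} for generalized linear models. Kutoyants \cite{Kut} treats
inhomogeneous Poisson processes by the method of Ibragimov and Has'minskii
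\cite{IH}, which we also follow. Mixed normal limits under null recurrence appear
in drift estimation \cite{HK} and in nonlinear regression \cite{LTG}. We know of
no counterpart of these results for the Hawkes likelihood. Here a kernel learned
from about $T$ dependent events must be separated from a baseline effect whose
information may grow arbitrarily slowly.

\subsection*{Contribution and paper organization}

We prove the following results.
\begin{itemize}
\item Under conditions on the observed covariate path, the MLE has Gaussian tails
at every finite horizon and is asymptotically normal and efficient. The
convergence holds for test functions growing like $e^{c\nm u^2}$
(Theorem \ref{theo:main}). Kernels may have heavy tails, baselines may vanish or
be unbounded, and one derivative in the parameter is enough.
\item For generalized linear baselines with bounded features, we give a necessary
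and sufficient condition for asymptotic normality, with no assumption on the law
of $X$ (Theorem \ref{theo:glm}).
\item For ergodic covariates, we recover \eqref{eq:source} and remove the Markov
property, the ellipticity, the exponential kernel and both bounds on the baseline
(Theorem \ref{theo:erg}).
\item For null recurrent covariates, we obtain two rates and mixed normal limits
(Theorem \ref{theo:null}).
\end{itemize}

Section \ref{sec:model} defines the process, and Section \ref{sec:path} gives two
estimates valid along any covariate path. Section \ref{sec:mle} states the main
theorem and outlines its proof. Section \ref{sec:classes} applies it to the three
settings above, and Section \ref{sec:test} deals with tests. The proofs are in
the appendices.

\section{Hawkes process with an arbitrary covariate}\label{sec:model}

\subsection{Notation}

For a vector or a matrix, $\nm\cdot$ is the Euclidean norm of its entries and
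$|\cdot|$ is the sum of their absolute values. We write $\preceq$ for the order
on symmetric matrices and $\eig$ for the smallest eigenvalue. The gradient
$\nabla$ is taken in the parameter. We set $0/0=0$, and $\nabla\log f=0$ where
$f=0$. Convolution on $\R_+$ is denoted by $*$, and $\xi$ is a standard Gaussian
vector.

\subsection{Model description}

The functions $g^\star_i$ and $h^\star_{ij}$ are nonnegative and measurable. The
next two assumptions are in force throughout.

\begin{ass}[Exogenous covariate]\label{ass:exo}
The process $X$ has c\`adl\`ag paths in a Polish space $\mathcal X$, and
$b(t):=g^\star(X(t))$ is locally integrable. Given the whole path of $X$, the
process $N$ starts empty and has intensity \eqref{eq:model}.
\end{ass}

\begin{ass}[Stability]
The matrix $K=\int_0^\infty h^\star(t)\,dt$ is finite and has spectral radius
$\rho(K)<1$.
\end{ass}

This is the construction of \cite{SBDS} without the diffusion equation. We write
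$\P^X$ and $\E^X$ for probability and expectation given the path. A path has
countably many jumps, so we may replace $X(t^-)$ by $X(t)$ in \eqref{eq:model}.

\subsection{Existence and cluster representation}

Under $\P^X$, the process is built as in Hawkes and Oakes \cite{HO}. Immigrants
of type $i$ arrive as a Poisson process of rate $b_i$. Each event of type $j$ at
time $s$ independently has children of type $i$ at rate $h^\star_{ij}(t-s)$. An
immigrant and its descendants form a cluster, and the clusters form a Poisson
process. The mean density of descendants is the integrable resolvent
$\Psi=\sum_{k\ge1}(h^\star)^{*k}$, and $\E^X\lambda^\star=b+\Psi*b$.

\section{Behavior of the process along a fixed covariate path}\label{sec:path}

In general there is no stationary regime, and the two estimates below replace the
ergodic and mixing theorems of \cite{SBDS}. Fix $a>1$ with $a\rho(K)<1$ and set
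\[
\tl=b+\sum_{k\ge1}a^k\,(h^\star)^{*k}*b .
\]

\begin{prop}[Exponential moments]\label{prop:exp}
There is $\varepsilon_0>0$, depending only on $K$ and $a$, such that for every
$T$ and every measurable $f:[0,T]\to[0,\varepsilon_0]^d$,
\[
\E^X\exp\Big(\int_0^Tf\cdot\lambda^\star\,dt\Big)\le
\exp\Big(\int_0^Tf\cdot\tl\,dt\Big).
\]
\end{prop}

\begin{prop}[Variance bound]\label{prop:var}
Let $Q$ be a measurable function of the events in $[0,T]$. Suppose that adding
one event at time $s$ changes $Q$ by at most $f(s)$, with $f$ deterministic and
bounded. Then $\Var^X(Q)\le C\int_0^Tf^2|\tl|\,dt$, where $C$ depends only on $K$
and $a$.
\end{prop}

Both follow from standard tools: the Laplace functional of a Hawkes process
\cite{HO}, the Poisson Poincar\'e inequality \cite{LP}, and the martingale
representation of \cite{BDHM}. Proofs are given in Appendix \ref{app:path}.

\section{Inference via likelihood maximization}\label{sec:mle}

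\subsection{Statistical model}

Let $\Theta=\Theta_1\times\Theta_2\subset\R^{p_1}\times\R^{p_2}$ be compact and
convex, with $p_1,p_2\ge1$ and $p=p_1+p_2$. For $\theta=(\mu,\eta)\in\Theta$, set
\[
\lambda_{\theta,i}(t)=b_{\mu,i}(t)+\sum_j\int_{(0,t)}h_{\eta,ij}(t-s)\,dN_j(s),
\qquad b_\mu(t)=g_\mu(X(t)).
\]
We assume that $g^\star=g_{\ms}$ and $h^\star=h_{\es}$ for an interior point
$\ts=(\ms,\es)$. Stability is required at $\es$ only.

\subsection{Assumptions}

Fix a real number $q>p$, so that $q>2$.

\begin{ass}[Regularity]\label{ass:reg}
The functions $g_{\mu,i}(x)$ and $h_{\eta,ij}(t)$ are measurable in $x$ and $t$.
For each $x$ and each $t>0$, the maps $\mu\mapsto g_{\mu,i}(x)^{1/q}$ and
$\eta\mapsto h_{\eta,ij}(t)^{1/q}$ are nonnegative and $\mathcal C^1$ on
neighborhoods of $\Theta_1$ and $\Theta_2$. The function $\sup_\mu|b_\mu|$ is
locally integrable.
\end{ass}

\begin{ass}[Kernels]\label{ass:ker}
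\leavevmode
\begin{enumerate}[nosep]
\item $\sup_\eta\sum_{i,j}\int_0^\infty
\big(1+\nm{\nabla\log h_{\eta,ij}}^q\big)h_{\eta,ij}\,dt<\infty$.
\item For $\eta\ne\es$ and $\e\ne0$, neither $h_\eta-h_{\es}$ nor
$\e\cdot\nabla h_{\es}$ vanishes almost everywhere.
\item $K$ is irreducible, that is, $K+\dots+K^d$ has positive entries.
\end{enumerate}
\end{ass}

Positive $\mathcal C^1$ functions have the smoothness required in
Assumption \ref{ass:reg}. Assumption \ref{ass:ker} holds for
$\alpha_{ij}e^{-\beta_{ij}t}$, for $\alpha_{ij}(1+t)^{-1-\beta_{ij}}$ and for
$\alpha_{ij}t^{\gamma_{ij}-1}e^{-\beta_{ij}t}$, with parameters in compact
intervals of $(0,\infty)$.

The remaining conditions concern the covariate. A \emph{design} consists of a
covariate path, a horizon $T$ and a symmetric $p_1\times p_1$ matrix $A$, which
may depend on the path. The matrix $A$ measures the information on $\mu$. We set
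\[
n=\eig(A),\qquad m=1+\int_0^T(|b|\wedge1)\,dt,\qquad
D=\operatorname{diag}(A,\,m\,\Id_{p_2})^{1/2}.
\]

\begin{defi}[Regular design]
Let $\kappa\in(0,1]$. A design is \emph{$\kappa$-regular} if, for all
$\mu\in\Theta_1$ and $r\in\{2,q\}$,
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $\Id\preceq A\preceq\kappa^{-1}m\,\Id$ and
$\int_0^T(|b|-\kappa^{-1})_+\,dt\le\kappa^{-1}n$;
\item\label{D2} $\int_0^T\min\big(|b_\mu-b|^2,\nm{\mu-\ms}^2\big)\,dt
\ge\kappa\nm{A^{1/2}(\mu-\ms)}^2-\kappa^{-1}$;
\item\label{D3} $\sint\nm{A^{-1/2}\nabla\log b_{\mu,i}}^r\,b_{\mu,i}\,dt
\le\kappa^{-1}n^{1-r/2}$.
\end{enumerate}
\end{defi}

\begin{defi}[Admissible sequence]
A sequence of $\kappa$-regular designs is \emph{admissible} if $n\to\infty$ and,
with upper limits taken along the sequence,
\begin{enumerate}[label=(D\arabic*),start=4]
\item\label{D4} $\lim_{L\to\infty}\limsup\ n^{-1}
\sint b_i\,\ind\{b_i\notin[1/L,L]\}\,dt=0$;
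\item\label{D5} $\lim_{\delta\to0}\limsup\ \sup_{\nm{\mu-\ms}\le\delta}
\sint\nm{A^{-1/2}(\nabla\sqrt{b_{\mu,i}}-\nabla\sqrt{b_{\ms,i}})}^2\,dt=0$.
\end{enumerate}
\end{defi}

These conditions involve neither $N$ nor the kernel. They are verified in
Section \ref{sec:classes} for three classes of models.

\subsection{Likelihood and asymptotic behavior of the MLE}

The MLE $\MLE=(\widehat\mu_T,\widehat\eta_T)$ is any measurable maximizer over
$\Theta$ of
\[
\ell_T(\theta)=\sint\log\lambda_{\theta,i}\,dN_i-\sint\lambda_{\theta,i}\,dt .
\]
The Fisher information given the path and its plug-in estimator are
\[
I_T=\E^X\mathcal I_T(\ts),\qquad \widehat I_T=\mathcal I_T(\MLE),
\qquad\text{where}\quad
\mathcal I_T(\theta)=\sint
\frac{\nabla\lambda_{\theta,i}\nabla\lambda_{\theta,i}^\top}{\lambda_{\theta,i}}\,dt .
\]
Let $\mathcal G_c$ be the class of continuous functions $\psi:\R^p\to\R$ with
$\sup_u|\psi(u)|e^{-c\nm u^2}<\infty$.

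\begin{theo}[Gaussian tails and asymptotic normality of the MLE]\label{theo:main}
Suppose Assumptions \ref{ass:reg} and \ref{ass:ker} hold. There are $c,C>0$,
depending only on $\kappa$, $q$, $\Theta$, $\ts$ and the family of kernels, with
the following properties.
\begin{enumerate}
\item For every $\kappa$-regular design, $I_T\preceq CD^2$ and
\begin{equation}\label{eq:tail}
\P^X\big(\nm{D(\MLE-\ts)}\ge r\big)\le Ce^{-cr^2}\qquad\text{for all }r\ge0 .
\end{equation}
\item Along every admissible sequence, $I_T\succeq cD^2$ eventually, and
\begin{equation}\label{eq:clt}
\E^X\big[\psi\big(I_T^{1/2}(\MLE-\ts)\big)\big]\longrightarrow\E[\psi(\xi)]
\qquad\text{for all }\psi\in\mathcal G_c .
\end{equation}
\item Along every admissible sequence, with $\xi_T=I_T^{-1/2}\nabla\ell_T(\ts)$
and for each $u\in\R^p$,
\begin{gather*}
\ell_T(\ts+I_T^{-1/2}u)-\ell_T(\ts)=u\cdot\xi_T-\tfrac12\nm u^2+o_{\P^X}(1),\\
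I_T^{1/2}(\MLE-\ts)=\xi_T+o_{\P^X}(1),\qquad
I_T^{-1/2}\widehat I_TI_T^{-1/2}=\Id+o_{\P^X}(1).
\end{gather*}
\end{enumerate}
\end{theo}

The third point says that the model is locally asymptotically normal and that the
MLE is efficient. No normalization of $I_T$ is assumed to converge, and its
largest eigenvalue may grow arbitrarily faster than its smallest. The path may
also change along the sequence.

\paragraph{Sketch of proof.}
Following \cite{IH}, we study the likelihood ratio $Z$ as a random field in
$u=D(\theta-\ts)$. Three properties are needed.
\begin{enumerate}[label=(P\arabic*),nosep]
\item The gradient of $Z^{1/q}$ has a bounded $q$-th moment, outside a rare event.
\item The mean of $Z^{1/q}(u)$ is at most $Ce^{-c\nm u^2}$.
\item The normalized information is close to its conditional mean.
\end{enumerate}
Properties (P1) and (P2) give \eqref{eq:tail} through a Sobolev-type inequality.
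Property (P3) gives a quadratic expansion of $\log Z$, and hence the limit law.
For (P1), we use that $\nabla\log\lambda_\theta$ is a convex combination of
scores of the baseline and of the kernels. This is an instance of the principle
that hiding data, here the genealogy, preserves regularity \cite{LY}. The full
proof is in Appendix \ref{app:main}.

\subsection{Some useful results: separation and stability of the information}

Properties (P2) and (P3) come from the next two propositions, stated under
Assumptions \ref{ass:reg} and \ref{ass:ker}. Define
\[
H(\theta)^2=\sint\big(\sqrt{\lambda_{\theta,i}}-\sqrt{\lambda^\star_i}\big)^2dt .
\]

\begin{prop}[Separation]\label{prop:sep}
There are $c,C>0$ such that, for every $\kappa$-regular design and every
$\theta\in\Theta$, with $u=D(\theta-\ts)$,
\[
\P^X\big(H(\theta)^2\le c\nm u^2\big)\le Ce^{-c\nm u^2}.
\]
\end{prop}

\begin{prop}[Stability of the information]\label{prop:info}
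Along an admissible sequence, for every $R>0$,
\[
\sup_{\nm{D(\theta-\ts)}\le R}\nm{D^{-1}(\mathcal I_T(\theta)-I_T)D^{-1}}
\longrightarrow0\quad\text{in }\P^X\text{-probability}.
\]
\end{prop}

They are proved in Appendices \ref{app:sep} and \ref{app:info}.

\subsection{Discussion of the assumptions}

\subsubsection*{Boundedness conditions}
Conditions \ref{D1} and \ref{D4} only limit the mass of the baseline at extreme
levels. No lower bound is needed, because every negative power of the intensity
that we meet is controlled by convexity. In particular the baseline may vanish on
a region that depends on $\mu$.

\subsubsection*{Identifiability conditions}
In \cite{SBDS}, the baseline is told apart from the excitation by its quadratic
variation, which is why the diffusion must be elliptic. We use the randomness of
$N$ instead. Adding one event at time $s$ changes $\lambda_\theta-\lambda^\star$
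by a column of $(h_\eta-h_{\es})(\cdot-s)$, whatever $\mu$ is. So no baseline can
compensate for a wrong kernel both with and without that event. It is therefore
enough that the baseline and the kernel be identifiable separately.

\section{Three classes of models}\label{sec:classes}

Assumptions \ref{ass:reg} and \ref{ass:ker} hold throughout this section. The
proofs are in Appendices \ref{app:glm} to \ref{app:null}.

\subsection{Generalized linear baselines with an arbitrary covariate}

Suppose that $g_{\mu,i}(x)=\varrho_i(\mu\cdot\varphi_i(x))$, where
$\varphi_i:\mathcal X\to\R^{p_1}$ is bounded and measurable. The link $\varrho_i$
is positive and $\mathcal C^1$, with a nonvanishing derivative, on an open
interval containing the closure of
$\{\mu\cdot\varphi_i(x):\mu\in\Theta_1,\,x\in\mathcal X\}$. This covers linear
and log-linear baselines, and the family used for testing in \cite{SBDS}. Set
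\[
G_T=\sint\varphi_i(X(t))\varphi_i(X(t))^\top dt .
\]

\begin{theo}[Necessary and sufficient condition]\label{theo:glm}
There are $c,C>0$ such that, for every covariate path, every $T$ and every
$r\ge0$,
\[
\P^X\big(\nm{G_T^{1/2}(\widehat\mu_T-\ms)}+\sqrt T\nm{\widehat\eta_T-\es}\ge r\big)
\le Ce^{-cr^2}.
\]
For every covariate path, the following are equivalent as $T\to\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\eig(G_T)\to\infty$.
\item The convergence \eqref{eq:clt} holds.
\item $I_T^{1/2}(\MLE-\ts)$ converges in law to $\xi$ under $\P^X$.
\item Given the path, some estimator of $\mu$ is consistent at $(\mu,\es)$ for
every interior point $\mu$ of $\Theta_1$.
\end{enumerate}
If (i) holds almost surely, then \eqref{eq:clt} also holds with $\E$ in place of
$\E^X$, whatever the law of $X$.
\end{theo}

For example, let $d=1$ and $\varphi=(1,\ind_B)$. Then the MLE is asymptotically
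normal exactly when $X$ spends an infinite time both inside and outside $B$,
however slowly these times grow. The kernel is estimated at rate $\sqrt T$ even
when this fails.

\subsection{Ergodic covariates}

We call $X$ \emph{ergodic} if there is a stationary c\`adl\`ag process
$(\overline X(t))_{t\in\R}$ such that
\[
\frac1T\int_0^T\Phi(X(t+\cdot))\,dt\longrightarrow\E\,\Phi(\overline X)
\quad\text{almost surely}
\]
for every $R$ and every measurable functional $\Phi\ge0$ of a path on $[0,R]$
with $\E\Phi(\overline X)<\infty$. Stationary ergodic processes qualify, and so do
positive Harris recurrent Markov processes with any initial law. Let $\pi$ be the
law of $\overline X(0)$. The cluster construction on $\R$ with immigration rate
$g^\star(\overline X)$ gives a stationary intensity $\overline\lambda$. Its
gradient at $\ts$ is defined term by term. Set
\[
\Gamma=\sum_i\E\bigg[\frac{\nabla\overline\lambda_i(0)\nabla\overline\lambda_i(0)^\top}
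{\overline\lambda_i(0)}\bigg],\qquad
\Upsilon(x)=\sup_{\mu\in\Theta_1}\sum_i
\big(1+\nm{\nabla\log g_{\mu,i}(x)}^q\big)g_{\mu,i}(x).
\]

\begin{theo}\label{theo:erg}
Suppose that $X$ is ergodic and $\pi(\Upsilon)<\infty$. Suppose also that
\begin{equation}\label{eq:ident}
\pi(g_\mu\ne g_{\ms})>0\ \text{ for }\mu\ne\ms,\qquad
\pi(\e\cdot\nabla g_{\ms}\ne0)>0\ \text{ for }\e\ne0 .
\end{equation}
Then $\Gamma$ is finite and invertible. For some $c>0$, almost surely
$I_T/T\to\Gamma$ and
\[
\E^X\big[\psi\big(\sqrt T(\MLE-\ts)\big)\big]\longrightarrow
\E\big[\psi(\Gamma^{-1/2}\xi)\big]\qquad\text{for all }\psi\in\mathcal G_c .
\]
Suppose in addition that, for all $k,\varepsilon>0$ and all measurable $f$ with
$|f|\le1+\Upsilon$,
\begin{equation}\label{eq:rate}
\P\Big(\Big|\frac1T\int_0^Tf(X(t))\,dt-\pi(f)\Big|>\varepsilon\Big)=O(T^{-k}).
\end{equation}
Then \eqref{eq:source} holds for every continuous $\psi$ of polynomial growth.
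\end{theo}

\begin{rem}[Comparison with \cite{SBDS}]
Theorem \ref{theo:erg} contains \cite[Theorem 4.7]{SBDS}. We read that statement
with $\ts$ interior and $\Gamma$ invertible, as its conclusion requires, and with
$\Theta_1$ convex, a usual condition for the Sobolev inequality in its proof. The
first half of \eqref{eq:ident} is assumed there, and the second half follows from
the invertibility of $\Gamma$.

The hypotheses on the diffusion provide a Lyapunov function $V_1$ with
$\sup_t\E V_1(X(t))<\infty$ and
$\nm{P_t(x,\cdot)-\pi}_{TV}\le CV_1(x)e^{-ct}$. Hence $X$ is ergodic and
geometrically strongly mixing. The hypotheses on $g_\mu$ bound every moment of
$\Upsilon(X(t))$ uniformly in $t$. So $\pi(\Upsilon)<\infty$, and
$\E f(X(t))\to\pi(f)$ when $|f|\le1+\Upsilon$. Rosenthal's inequality for mixing
sequences \cite[Section 1.4]{Doukhan} bounds the centered moment of order $2k$ of
$\int_0^Tf(X(t))\,dt$ by $O(T^k)$. This gives \eqref{eq:rate}.

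The theorem also gives asymptotic normality for the Kramers oscillator with
baseline $\mu_1+\mu_2(1-x)^2/2$ and $\Theta_1\subset(0,\infty)^2$, which
\cite{SBDS} examines by simulation. That diffusion is hypoelliptic and ergodic
\cite{MSH}, its invariant law has a positive density and all moments, and
$\Upsilon\le C(1+x^2)$.
\end{rem}

\begin{rem}
Some rate such as \eqref{eq:rate} is needed for the unconditional statement
\eqref{eq:source}. Take $g_\mu(x)=\mu_x$ on $\{0,1\}$, and a stationary ergodic
alternating renewal process with $\P(X=0\text{ on }[0,T])\asymp T^{-1/2}$. On
that event the law of the data does not depend on $\mu_1$. So for any estimator
and any two values of $\mu_1$, the two mean squared errors add up to at least
$cT^{-1/2}$. Normalizing by $I_T$, as in Theorem \ref{theo:glm}, removes this
obstruction.
\end{rem}

\subsection{Null recurrent covariates}

Let $X$ be a Harris recurrent strong Markov process whose invariant measure $\nu$
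is infinite. We consider a background rate plus a localized field,
\[
g_{\mu,i}(x)=\omega_i+f_{\vartheta,i}(x),\qquad\mu=(\omega,\vartheta).
\]
We assume that the $g_{\mu,i}(x)$ are bounded below by a positive constant, and
that $\Upsilon_0=\sup_\vartheta\sum_i(|f_{\vartheta,i}|+\nm{\nabla f_{\vartheta,i}})$
is bounded and $\nu$-integrable. We also assume \eqref{eq:ident} with
$(\nu,f_\vartheta)$ in place of $(\pi,g_\mu)$. The time spent in the field is
measured by $S_T=\nu(\Upsilon_0)^{-1}\int_0^T\Upsilon_0(X(t))\,dt$. Let
$\Gamma_0$ be the Fisher information on $(\omega,\eta)$ of the stationary Hawkes
process with constant baseline $\omega^\star$ and kernel $h^\star$.

\begin{theo}\label{theo:null}
Let $\E_\nu$ denote integration with $X(0)$ distributed according to $\nu$. The
limit
\[
\Gamma_1=\lim_{R\to\infty}\sum_i\E_\nu\bigg[
\frac{\nabla f_{\vartheta^\star,i}(X(R))\nabla f_{\vartheta^\star,i}(X(R))^\top}
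{\lambda_i^\star(R)}\bigg]
\]
exists, and $\Gamma_0$ and $\Gamma_1$ are invertible. For any initial law, almost
surely,
\[
\Big(\sqrt T(\widehat\omega_T-\omega^\star,\widehat\eta_T-\es),\
\sqrt{S_T}(\widehat\vartheta_T-\vartheta^\star)\Big)
\xrightarrow{\ \mathcal L\ }
\mathcal N(0,\Gamma_0^{-1})\otimes\mathcal N(0,\Gamma_1^{-1})
\quad\text{under }\P^X,
\]
with convergence of expectations on $\mathcal G_c$ for some $c>0$. If $S_T/s_T$
converges in law to $S>0$ for a deterministic $s_T$, then
$\sqrt{s_T}(\widehat\vartheta_T-\vartheta^\star)$ converges in law to
$(S\Gamma_1)^{-1/2}\xi$, with $\xi$ independent of $S$.
\end{theo}

For example, take a Gaussian place field of unknown positive height, center and
width, and a standard Brownian covariate with $\nu$ the Lebesgue measure. The
occupation limits are those of Kallianpur and Robbins \cite{KR}. On the line,
$s_T=\sqrt T$ and $S$ is the absolute value of a standard normal variable, so the
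field is estimated at rate $T^{1/4}$. In the plane, $s_T=(\log T)/(2\pi)$ and $S$
is standard exponential, so the rate is $\sqrt{\log T}$.

\section{Statistical testing}\label{sec:test}

The relevance of the covariate is assessed in \cite{SBDS} by Wald tests on linear
combinations of the parameters. With the estimator $\widehat I_T$, these tests
keep their asymptotic level without ergodicity.

\begin{coro}
Along an admissible sequence, under the assumptions of Theorem \ref{theo:main}
and for every $v\ne0$,
\[
\frac{v\cdot(\MLE-\ts)}{(v^\top\widehat I_T^{-1}v)^{1/2}}
\xrightarrow{\ \mathcal L\ }\mathcal N(0,1),\qquad
(\MLE-\ts)^\top\widehat I_T(\MLE-\ts)\xrightarrow{\ \mathcal L\ }\chi^2_p .
\]
This applies under condition (i) of Theorem \ref{theo:glm}, and to almost every
path in Theorems \ref{theo:erg} and \ref{theo:null}.
\end{coro}

\begin{proof}
Let $w_T$ be the unit vector along $I_T^{-1/2}v$, which is deterministic given
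the path. By Theorem \ref{theo:main}, the statistics equal
$w_T\cdot\xi_T+o_{\P^X}(1)$ and $\nm{\xi_T}^2+o_{\P^X}(1)$, and $\xi_T$ converges
in law to $\xi$. Admissibility in the three cases is shown in
Appendices \ref{app:glm} to \ref{app:null}.
\end{proof}

The user therefore needs neither a model for $X$ nor the rate of convergence.

\section{Conclusion and discussion}

Asymptotic normality of the MLE depends on the information carried by the
covariate path, and does not require the covariate to be ergodic. For generalized
linear baselines with bounded features, the MLE is asymptotically normal as soon
as any estimator is consistent.

For other baselines, \ref{D1}--\ref{D5} are sufficient and we do not claim that
they are necessary. We give no rate in the normal approximation, and we assume
that $X$ is observed continuously. Finally, Assumption \ref{ass:exo} excludes
covariates that react to the events. In linear regression with such feedback,
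divergence of the smallest eigenvalue is no longer sufficient \cite{LW}, so a
different condition should be expected there.

\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product, Ann. Probab. 1 (1973).
\end{thebibliography}

\appendix

\section{Notation and technical results}\label{app:tech}

\subsection{Notation and quoted results}

In Appendices \ref{app:tech} to \ref{app:main} the covariate path is fixed. We
write $\P,\E,\lambda,h$ for $\P^X,\E^X,\lambda^\star,h^\star$, and
$dM=dN-\lambda\,dt$. The constants $c,C$ may change from line to line and depend
only on the quantities listed in Theorem \ref{theo:main}. We use four classical
facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A linear Hawkes process with locally integrable baseline and
kernel has locally finite mean, so it does not explode. Under the parameter
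$\theta$, its events in $[0,T]$ have density $e^{\ell_T(\theta)}$ for the
Lebesgue measure on ordered configurations. The same formula holds on a
subinterval given the past \cite[Sections 7.2--7.3]{DVJ}.
\item\label{F2} For predictable $\sigma$, Kunita's inequality
\cite[Theorem 4.4.23]{App}, applied through thinning, reads
\[
\E\Big\|\sint\sigma_i\,dM_i\Big\|^q\le
C\,\E\Big(\sint\nm{\sigma_i}^2\lambda_i\,dt\Big)^{q/2}
+C\,\E\sint\nm{\sigma_i}^q\lambda_i\,dt .
\]
\item\label{F3} For a sequence of such integrals, suppose that
$\sint\sigma_i\sigma_i^\top\lambda_i\,dt$ tends in probability to a constant
matrix $J$ and that $\E\sint\nm{\sigma_i}^q\lambda_i\,dt\to0$. Then the integrals
converge in law to $\mathcal N(0,J)$ (Rebolledo). If
$\sint\nm{\sigma_i}^2\lambda_i\,dt\to0$ in probability, then so do
$\sint\sigma_i\,dM_i$ and $\sint\nm{\sigma_i}^2dN_i$ (Lenglart). See
\cite[Section II.5]{ABGK}.
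\item\label{F4} If $\Pi$ is a Poisson process with intensity measure $\mathsf m$
and $Q(\Pi)$ is square integrable, then
$\Var Q(\Pi)\le\E\int(Q(\Pi+\delta_x)-Q(\Pi))^2\,\mathsf m(dx)$
\cite[Theorem 18.7]{LP}.
\end{enumerate}

\subsection{Technical results}

Fix a $\kappa$-regular design. We use the local parameter
$u=(u_1,u_2)=D(\theta-\ts)$. We write $\lambda_u$, $H(u)$ and $\ell(u)$
accordingly, and $\partial=D^{-1}\nabla$ for the gradient in $u$. By \ref{D1} we
have $1\le n\le m/\kappa$, and the convex set $U=D(\Theta-\ts)$ satisfies
\begin{equation}\label{eq:U}
B(0,c\sqrt n)\subset U\subset B(0,C\sqrt m).
\end{equation}
Set $Z(u)=e^{\ell(u)-\ell(0)}$ and
\[
\kk=\sum_{i,j}\big(h_{ij}+\nm{\nabla h_{\es,ij}}\big)\in L^1(\R_+),\qquad
\varpi=|\tl|+\kk*|\tl| .
\]

\begin{lemme}\label{lem:load}
We have $\int_0^T\varpi\,dt\le Cm$ and $\E|N(T)|\le Cm$. For $L\ge C$, the set
$\{t\le T:\varpi(t)>L\}$ has measure at most $Cn/L$. There is a constant $C_0$
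such that $\Omega_0=\{|N(T)|\le C_0m\}$ satisfies $\P(\Omega_0^c)\le e^{-m}$. On
$\Omega_0$ we have $\int_0^T|\lambda|\,dt\le Cm$.
\end{lemme}

\begin{proof}
There is a fixed integrable $\kk_1\ge0$ with $\varpi\le|b|+\kk_1*|b|$. Moreover
\[
|b|\le\kappa^{-1}(|b|\wedge1)+(|b|-\kappa^{-1})_+ .
\]
So \ref{D1} gives $\int_0^T\varpi\le Cm$. It also gives $\varpi\le C+\varpi'$
with $\varpi'\ge0$ and $\int_0^T\varpi'\le Cn$, and Markov's inequality bounds
the level sets. The mean of $|N(T)|$ is bounded because $\E\lambda\le\tl$.

Let $e^{2\delta}-1=\varepsilon_0$ and $\Lambda=\int_0^T|\lambda|\,dt$. The
variable $e^{2\delta|N(T)|-\varepsilon_0\Lambda}$ has mean at most one. By the
Cauchy--Schwarz inequality and Proposition \ref{prop:exp},
$\E e^{\delta|N(T)|}\le(\E e^{\varepsilon_0\Lambda})^{1/2}\le e^{Cm}$. This gives
$C_0$. Finally $\Lambda\le\int_0^T|b|\,dt+|K||N(T)|$.
\end{proof}

\begin{lemme}\label{lem:smooth}
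The maps $\eta\mapsto\nabla\sqrt{h_{\eta,ij}}$ are continuous into $L^2(\R_+)$.
The compensator $\int_0^T\lambda_u\,dt$ is $\mathcal C^1$ in $u$ and can be
differentiated under the integral. The functions $\sqrt{\lambda_{u,i}(t)}$ and
$Z(u)^{1/q}$ are $\mathcal C^1$ in $u$, with zero gradient at their zeros.
\end{lemme}

\begin{proof}
Let $f_\theta$ be one of the $b_{\mu,i}$ on $[0,T]$ or one of the $h_{\eta,ij}$
on $\R_+$. The nonnegative function $f_\theta^{1/q}$ has zero gradient at its
zeros. By \ref{D3} and Assumption \ref{ass:ker}, $\nabla f_\theta^{1/q}$ is
bounded in $L^q$. So $\theta\mapsto f_\theta^{1/q}$ is Lipschitz into $L^q$, and
$\{f_\theta\}$ is compact in $L^1$. For measurable $S$, H\"older's inequality
bounds $\int_S\nm{\nabla f_\theta}$ and $\int_S\nm{\nabla\sqrt{f_\theta}}^2$ by
multiples of $(\int_Sf_\theta)^{1-1/q}$ and $(\int_Sf_\theta)^{1-2/q}$, uniformly
in $\theta$. By Vitali's theorem, $\nabla f_\theta$ is continuous into $L^1$ and
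$\nabla\sqrt{f_\theta}$ is continuous into $L^2$. This proves the first two
claims.

Next, $\lambda_{u,i}(t)^{1/q}$ is the $q$-norm of a finite vector of
$\mathcal C^1$ functions, each with zero gradient at its zeros. It therefore has
the same two properties. They pass to its power $q/2$, and to $Z^{1/q}$, which is
a finite product of such functions and of a positive $\mathcal C^1$ function.
\end{proof}

Let $v_{u,i}(t)$ be the finite vector whose coordinates are
$\sqrt{b_{\mu,i}(t)}$ and the $\sqrt{h_{\eta,ij}(t-s)}$, for the events $(s,j)$
before $t$. Then $\lambda_{u,i}=\nm{v_{u,i}}^2$, and so
\begin{equation}\label{eq:dom}
\nm{\partial\log\lambda_{u,i}}^r\lambda_{u,i}\le
2^r\nm{\partial v_{u,i}}^r\nm{v_{u,i}}^{2-r}.
\end{equation}
Both sides are zero when $v_{u,i}=0$.

\begin{lemme}\label{lem:jensen}
For every configuration of events, $u\in U$, $t_0\le T$ and $r\in\{2,q\}$,
\begin{equation}\label{eq:jensen}
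\sum_i\int_0^{t_0}\nm{\partial v_{u,i}}^r\nm{v_{u,i}}^{2-r}dt
\le Cn^{1-r/2}\Big(1+\frac{|N(t_0)|}m\Big).
\end{equation}
On $\Omega_0$, for all $u,u'\in U$,
\begin{equation}\label{eq:lip}
\sint\big(\sqrt{\lambda_{u,i}}-\sqrt{\lambda_{u',i}}\big)^2dt\le
\sint\nm{v_{u,i}-v_{u',i}}^2dt\le C_1^2\nm{u-u'}^2 .
\end{equation}
\end{lemme}

\begin{proof}
Write $v=v_{u,i}(t)=(v_\iota)_\iota$. Then $4\nm{\partial v}^2/\nm v^2$ is the
average of the $\nm{\partial\log v_\iota^2}^2$ with weights $v_\iota^2/\nm v^2$.
Jensen's inequality gives
\[
2^r\nm{\partial v}^r\nm v^{2-r}\le
\sum_\iota\nm{\partial\log v_\iota^2}^r\,v_\iota^2 .
\]
After integration, the baseline contributes at most $\kappa^{-1}n^{1-r/2}$ by
\ref{D3}. Each event contributes at most $Cm^{-r/2}\le Cn^{1-r/2}/m$ by
Assumption \ref{ass:ker}. This is \eqref{eq:jensen}. Integrating the case $r=2$
along the segment $[u,u']$ gives \eqref{eq:lip}.
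\end{proof}

\section{Proof of Propositions \ref{prop:exp} and \ref{prop:var}}\label{app:path}

\paragraph{Exponential moments.}
Define $(\mathcal T\phi)_j(s)=\sum_i\int_s^T\phi_i(t)h_{ij}(t-s)\,dt$. Set
$\phi=\sum_{k\ge0}a^k\mathcal T^kf$ and $\chi=\mathcal T\phi$. Since
$a\rho(K)<1$, we have $0\le\chi_j\le C\varepsilon_0$. For small $\varepsilon_0$,
it follows that $e^{\chi_j}-1\le a\chi_j=\phi_j-f_j$. By Fubini's theorem,
$\int\chi\cdot dN=\int\phi\cdot(\lambda-b)\,dt$ and
$\int\phi\cdot b\,dt=\int f\cdot\tl\,dt$. Hence
\[
\int_0^Tf\cdot(\lambda-\tl)\,dt\le
\sum_j\int_0^T\chi_j\,dN_j-\sum_j\int_0^T(e^{\chi_j}-1)\lambda_j\,dt .
\]
The exponential of the right side is the terminal value of a nonnegative local
martingale started at one. Its mean is at most one.\qed

\paragraph{Variance bound.}
Extend $f$ by zero after $T$ and let $Q_f=\sint f\,dN_i$. Adding a cluster
changes $Q$ by at most the sum of $f$ over that cluster. The integral of the
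square of this sum against the intensity of the clusters is $\Var Q_f$. So
\ref{F4} gives $\Var Q\le\Var Q_f$. Solving the Volterra equation for $\lambda$
gives $\lambda(t)-\E\lambda(t)=\int_0^t\Psi(t-s)\,dM(s)$ for almost every $t$.
Therefore
\[
Q_f-\E Q_f=\sum_j\int_0^T\Big(f(s)+\sum_i\int_s^Tf(t)\Psi_{ij}(t-s)\,dt\Big)dM_j(s).
\]
By the It\^o isometry and the Cauchy--Schwarz inequality,
$\Var Q_f\le C\int_0^Tf^2\,|\E\lambda+\Psi*\E\lambda|\,dt$. Finally,
$\E\lambda+\Psi*\E\lambda=b+\sum_{k\ge1}(k+1)h^{*k}*b\le C\tl$.\qed

\section{Proof of Proposition \ref{prop:sep}}\label{app:sep}

By increasing $C$ we may assume that $\nm u$ exceeds any fixed constant. By
\eqref{eq:U}, the same then holds for $m$.

\paragraph{Step 1: a wrong kernel is detected whatever the baseline.}
We prove that
\begin{equation}\label{eq:step1}
\P\big(H(u)<c\nm{u_2}\big)\le2e^{-cm}.
\end{equation}
The argument is a small-ball estimate on blocks, in the spirit of \cite{Sim}.

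There are $\tau,\gamma>0$ with
$\int_0^\tau|h_\eta-h|\,dt\ge2d\gamma\nm{\eta-\es}$ for all $\eta\in\Theta_2$.
Otherwise we could find $\eta_k\ne\es$ with
$\nm{\eta_k-\es}^{-1}\int_0^k|h_{\eta_k}-h|\,dt\to0$. Along a subsequence,
$\eta_k$ and the direction of $\eta_k-\es$ converge, and Fatou's lemma
contradicts Assumption \ref{ass:ker}.2. We increase $\tau$ so that
$\int_0^\tau h_{ij}>0$ whenever $K_{ij}>0$. Given $\eta\ne\es$, we fix a type $j$
with
\begin{equation}\label{eq:col}
\sum_i\int_0^\tau|h_{\eta,ij}-h_{ij}|\,dt\ge2\gamma\nm{\eta-\es}.
\end{equation}

Cut $\R_+$ into cells of length $\tau$, and call a block a union of $d+2$
consecutive cells. The first cells of the blocks contained in $[0,T]$ cover all
of $[0,T]$ except a length $(d+2)\tau$ at most. Choosing the best residue class
modulo $d+2$, we get disjoint blocks $B_k=(t_k,t_k+(d+2)\tau]\subset[0,T]$ such
that
\[
\beta_k:=\frac1\tau\int_{t_k}^{t_k+\tau}(|b|\wedge1)\,dt\in[0,1],\qquad
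\sum_k\beta_k\ge2c_1m .
\]
Let $\mathcal F_t$ be the history of $N$, and define
\[
V_k=\int_{B_k}\Big|b(t)+\int_{(0,t_k]}h(t-s)\,dN(s)\Big|\,dt,\qquad
\mathcal S_k=\Big\{\int_{B_k}|\lambda_u-\lambda|\,dt\ge\gamma\nm{\eta-\es}\Big\}.
\]
We claim that
\begin{equation}\label{eq:small}
p_k:=\P(\mathcal S_k\mid\mathcal F_{t_k})\ge c\,e^{-V_k}\beta_k .
\end{equation}

Choose a type $i_0$ with $\int_{t_k}^{t_k+\tau}b_{i_0}\ge\tau\beta_k/d$. By
irreducibility there are types $i_1,\dots,i_r=j$, with $1\le r\le d$, such that
$K_{i_li_{l-1}}>0$ for each $l$. Consider times $s_0\in(t_k,t_k+\tau]$ and
$s_l\in(s_{l-1},s_{l-1}+\tau]$. By \ref{F1}, for $r'\in\{r-1,r\}$, the
conditional density of seeing exactly the events $(s_l,i_l)_{0\le l\le r'}$ in
$B_k$ is at least
\[
e^{-V_k-(d+1)|K|}\;b_{i_0}(s_0)\prod_{l=1}^{r'}h_{i_li_{l-1}}(s_l-s_{l-1}).
\]
Adding the last event $(s_r,j)$ changes $\lambda_u-\lambda$ by the $j$-th column
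of $(h_\eta-h)(\cdot-s_r)$, and $(s_r,s_r+\tau]\subset B_k$. Fix
$s_0,\dots,s_{r-1}$. By \eqref{eq:col}, either the shorter configuration realizes
$\mathcal S_k$, or the longer one does for every $s_r$. In the second case we
integrate over $s_r$, which costs the positive factor
$\int_0^\tau h_{ji_{r-1}}$. Integrating over $s_{r-1},\dots,s_0$ gives
\eqref{eq:small}.

On $\Omega_0$ we have $\sum_kV_k\le\int_0^T|\lambda|\le Cm$. So at most $c_1m$
blocks have $V_k>C/c_1$, and \eqref{eq:small} gives $\sum_kp_k\ge4c_2m$ for some
$c_2>0$. Since $\E[e^{-\ind_{\mathcal S_k}}\mid\mathcal F_{t_k}]\le e^{-p_k/2}$,
we have $\E\exp\sum_k(p_k/2-\ind_{\mathcal S_k})\le1$. Hence
\[
\P\Big(\Omega_0,\ \sum_k\ind_{\mathcal S_k}\le c_2m\Big)\le e^{-c_2m}.
\]
On the rest of $\Omega_0$, we use
$|x-y|\le(\sqrt x-\sqrt y)^2+2\sqrt y\,|\sqrt x-\sqrt y|$ to get
\[
c_2\gamma\sqrt m\,\nm{u_2}\le\int_0^T|\lambda_u-\lambda|\,dt
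\le H(u)^2+C\sqrt m\,H(u).
\]
This gives $H(u)\ge c\nm{u_2}$ when $H(u)\le\sqrt m$. When $H(u)>\sqrt m$, the
same bound follows from \eqref{eq:U}. This proves \eqref{eq:step1}.

\paragraph{Step 2: a wrong baseline is detected when the kernel is right.}
We prove that, for $\nm{u_1}$ large,
\begin{equation}\label{eq:step2}
\P\big(H(u_1,0)<c_3\nm{u_1}\big)\le e^{-c\nm{u_1}^2}.
\end{equation}
By Lemma \ref{lem:load}, there is a constant $L$ such that $\{\varpi>L\}$ has
measure at most $\kappa n/2$. Set
\[
w=\min\big(|b_\mu-b|^2,\nm{\mu-\ms}^2\big)\ind\{\varpi\le L\},\qquad
W=\int_0^Tw\,dt .
\]
Since $n\nm{\mu-\ms}^2\le\nm{u_1}^2$, condition \ref{D2} gives
$W\ge\frac\kappa2\nm{u_1}^2-\kappa^{-1}\ge\frac\kappa4\nm{u_1}^2$. The function
$w$ is bounded by a constant. Applying Proposition \ref{prop:exp} to
$f_i=\varepsilon w$, with $\varepsilon$ a small constant, we obtain
\[
\P\Big(\int_0^Tw|\lambda|\,dt>(L+1)W\Big)\le e^{-\varepsilon W}.
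\]
For $y\ge0$ and $y+\delta\ge0$,
\[
(\sqrt{y+\delta}-\sqrt y)^2\ge\frac{\delta^2}{4y+2|\delta|}
\ge\frac{\delta^2\wedge1}{4y+2}.
\]
We apply this with $y=\lambda_i$ and $\delta=b_{\mu,i}-b_i$, and note that
$w\le C(|b_\mu-b|^2\wedge1)$. Outside the event above, the Cauchy--Schwarz
inequality gives
\[
H(u_1,0)^2\ge c\int_0^T\frac{w\,dt}{1+|\lambda|}
\ge\frac{c\,W^2}{\int_0^Tw(1+|\lambda|)\,dt}\ge\frac{c\,W}{L+2}.
\]
This proves \eqref{eq:step2}.

\paragraph{Step 3: conclusion.}
Recall that $m\ge c\nm u^2$. If $2C_1\nm{u_2}\ge c_3\nm{u_1}$, then
$\nm{u_2}\ge c\nm u$ and \eqref{eq:step1} is enough. Otherwise
$\nm{u_1}\ge c\nm u$. On $\Omega_0$, \eqref{eq:lip} then gives
$H(u)\ge H(u_1,0)-\frac{c_3}2\nm{u_1}$. We conclude with \eqref{eq:step2} and
$\P(\Omega_0^c)\le e^{-m}$.\qed

\section{Proof of Proposition \ref{prop:info}}\label{app:info}

\paragraph{Step 1: concentration at the true parameter.}
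Fix a unit vector $\e=(\e_1,\e_2)$ and set
\[
z_i=\e_1\cdot A^{-1/2}\nabla\log b_{\ms,i},\qquad
y_i(t)=\sum_j\int_{(0,t)}\e_2\cdot\nabla h_{\es,ij}(t-s)\,dN_j(s).
\]
The $z_i$ are deterministic, and
\[
Q:=\e^\top D^{-1}\mathcal I_T(\ts)D^{-1}\e=\sint\sigma_i^2\lambda_i\,dt,\qquad
\sigma_i=\frac{z_ib_i}{\lambda_i}+\frac1{\sqrt m}\,\frac{y_i}{\lambda_i}.
\]
By \eqref{eq:dom} and \eqref{eq:jensen}, $\E Q\le C$. We show that
$\E|Q-\E Q|\to0$.

For large $L$, let $[x]_L$ be the projection of $x$ on $[-L,L]$. Define
\[
z_i'=z_i\,\ind\big\{|z_i|\le Ln^{-1/2},\ L^{-1}\le b_i\le L,\ \varpi\le L^2\big\},
\qquad
\sigma_i'=\frac{z_i'b_i}{\lambda_i}+\frac1{\sqrt m}\Big[\frac{y_i}{\lambda_i}\Big]_L,
\]
and $Q'=\sint\sigma_i'^2\lambda_i\,dt$. Since $b_i\le\lambda_i$,
\[
\E\sint(\sigma_i-\sigma_i')^2\lambda_i\,dt\le
2\sint(z_i-z_i')^2b_i\,dt
+\frac{2L^{2-q}}m\,\E\sint\Big|\frac{y_i}{\lambda_i}\Big|^q\lambda_i\,dt .
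\]
By Jensen's inequality, as in Lemma \ref{lem:jensen}, the last sum is at most
$C|N(T)|$. So the second term is at most $CL^{2-q}$. By \ref{D3}, the set
$\{|z_i|>Ln^{-1/2}\}$ contributes at most $CL^{2-q}$ to the first term. Let $E_i$
be the set where $b_i\notin[1/L,L]$ or $\varpi>L^2$. H\"older's inequality,
\ref{D3} and Lemma \ref{lem:load} give
\[
\int_{E_i}z_i^2b_i\,dt\le C\Big(\frac1n\int_{E_i}b_i\,dt\Big)^{1-2/q},\qquad
\int_{E_i}b_i\,dt\le\int_0^Tb_i\ind\{b_i\notin[1/L,L]\}\,dt+\frac{Cn}L .
\]
With \ref{D4} and the Cauchy--Schwarz inequality, we deduce that
$\lim_{L\to\infty}\limsup\E|Q-Q'|=0$.

It remains to show that $\Var Q'\to0$ for fixed $L$. Let
$\zeta=(\max_i|z_i'|+Lm^{-1/2})^2$. At a fixed time, view $\sigma_i'$ as a
function of $(\lambda_i,y_i)$ on the half-plane $\lambda_i\ge b_i$. It is bounded
by $\sqrt\zeta$, and its two partial derivatives are bounded by
$\sqrt\zeta/\lambda_i$. So $\sigma_i'^2\lambda_i$ is $3\zeta$-Lipschitz in each
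variable. Adding an event at time $s$ thus changes $Q'$ by at most
$f(s)=3\int_s^T\zeta(t)\kk(t-s)\,dt$. By Proposition \ref{prop:var} and the
Cauchy--Schwarz inequality,
\[
\Var Q'\le C\int_0^T\zeta^2\,(\kk*|\tl|)\,dt
\le C\sint z_i'^4\,\varpi\,dt+\frac{CL^4}{m^2}\int_0^T\varpi\,dt\le\frac{CL^5}n .
\]
The last step uses $z_i'^4\varpi\le L^5n^{-1}z_i^2b_i$, \ref{D3} and
Lemma \ref{lem:load}. Since $\e$ is arbitrary,
$D^{-1}(\mathcal I_T(\ts)-I_T)D^{-1}\to0$ in $L^1$.

\paragraph{Step 2: continuity in the parameter.}
We show that, uniformly on $\Omega_0$,
\begin{equation}\label{eq:cont}
\sup_{\nm u\le R}\sint
\big\|\partial\sqrt{\lambda_{u,i}}-\partial\sqrt{\lambda_{0,i}}\big\|^2dt
\longrightarrow0 .
\end{equation}
We drop the index $i$. We have
$\partial\sqrt{\lambda_u}=(\partial v_u)^\top v_u/\nm{v_u}$. If $v_0\ne0$, the
vectors $v_u/\nm{v_u}$ and $v_0/\nm{v_0}$ differ by at most
$2\min(1,\nm{v_u-v_0}/\nm{v_0})$. If $v_0=0$, then $\partial v_0=0$.
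Distinguishing whether or not $\nm{\partial v_0}\le\varepsilon\nm{v_0}$, we get
for every $\varepsilon>0$
\[
\big\|\partial\sqrt{\lambda_u}-\partial\sqrt{\lambda_0}\big\|^2\le
2\nm{\partial v_u-\partial v_0}^2+8\varepsilon^2\nm{v_u-v_0}^2
+8\varepsilon^{2-q}\nm{\partial v_0}^q\nm{v_0}^{2-q}.
\]
We sum and integrate, and note that $\nm{\theta-\ts}\le CR/\sqrt n$. In the first
term, the baseline coordinate tends to zero by \ref{D5}. On $\Omega_0$ the other
coordinates contribute at most
$C_0\sum_{i,j}\nm{\nabla\sqrt{h_{\eta,ij}}-\nabla\sqrt{h_{\es,ij}}}_{L^2}^2$,
which tends to zero by Lemma \ref{lem:smooth}. By Lemma \ref{lem:jensen}, the two
other terms contribute at most $C\varepsilon^2R^2+C\varepsilon^{2-q}n^{1-q/2}$.
Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{eq:cont}.

Finally, $D^{-1}\mathcal I_T(\theta)D^{-1}
=4\sint\partial\sqrt{\lambda_{u,i}}\,(\partial\sqrt{\lambda_{u,i}})^\top dt$ is
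bounded on $\Omega_0$, and $\P(\Omega_0)\to1$. The proposition follows from
Step 1 and \eqref{eq:cont}.\qed

\section{Proof of Theorem \ref{theo:main}}\label{app:main}

Set $J=D^{-1}I_TD^{-1}$, $F=Z^{1/q}$ and $\widehat u=D(\MLE-\ts)$. The bound
$J\preceq C\,\Id$ follows from \eqref{eq:dom}, \eqref{eq:jensen} and
$\E|N(T)|\le Cm$.

\paragraph{Step 1: two moment bounds.}
Let $w_i=\sqrt{\lambda_{u,i}/\lambda_i}-1$ where $\lambda_i>0$, and $w_i=0$
elsewhere. The variable $Z(u)^{1/2}e^{H(u)^2/2}$ is the terminal value of the
stochastic exponential of $\sum_i\int w_i\,dM_i$, so its mean is at most one. By
H\"older's inequality and Proposition \ref{prop:sep},
\begin{equation}\label{eq:P2}
\E F(u)\le\big(\E\,e^{-H(u)^2/(q-2)}\big)^{1-2/q}\le Ce^{-c\nm u^2}.
\end{equation}

Let $\E_u$ be the expectation under the parameter $\ts+D^{-1}u$. By
Lemma \ref{lem:smooth}, $\partial F=q^{-1}F\,\partial\ell$ where $Z>0$, and
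$\partial F=0$ elsewhere. So \ref{F1} gives
$\E[\ind_{\Omega_0}\nm{\partial F(u)}^q]\le\E_u[\ind_{\Omega_0}\nm{\partial\ell(u)}^q]$.
Moreover,
\[
\partial\ell(u)=\sint\partial\log\lambda_{u,i}\,(dN_i-\lambda_{u,i}\,dt).
\]
We stop this integral when $|N|$ first exceeds $C_0m$, which does not change it
on $\Omega_0$. Then \ref{F2} under $\E_u$, together with \eqref{eq:dom} and
\eqref{eq:jensen}, yields
\begin{equation}\label{eq:P1}
\sup_{u\in U}\E\big[\ind_{\Omega_0}\nm{\partial F(u)}^q\big]\le C .
\end{equation}
Because of the stopping, this holds even if $h_\eta$ is supercritical.

\paragraph{Step 2: the tail bound.}
By \eqref{eq:U}, $U$ contains a ball $B_0=B(0,r_0)$ with a constant $r_0\le1$.
Let $R\ge1$, $U_R=\{u\in U:R\le\nm u\le2R\}$ and $\delta\in(0,1/4]$. For
$u\in U_R$ and $x\in B_0$, the points $u^s=(1-s)u+sx$, $0\le s\le\delta$, lie in
$U'_R=\{u'\in U:R/2\le\nm{u'}\le2R\}$, and
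\[
F(u)\le F(u^\delta)+3R\int_0^\delta\nm{\partial F(u^s)}\,ds .
\]
We average over $x\in B_0$, so that $u^s$ is uniform on a ball of radius $sr_0$.
H\"older's inequality and $q>p$ give
\[
\sup_{U_R}F\le C\delta^{-p}\int_{U_R'}F
+CR\,\delta^{1-p/q}\Big(\int_{U'_R}\nm{\partial F}^q\Big)^{1/q}.
\]
By \eqref{eq:P2} and \eqref{eq:P1},
\[
\E\Big[\ind_{\Omega_0}\sup_{U_R}F\Big]\le
CR^{p+1}\big(\delta^{-p}e^{-c_4R^2}+\delta^{1-p/q}\big).
\]
We take $\delta=\frac14e^{-c_4R^2/(2p)}$. Since $F(\widehat u)\ge F(0)=1$, we
obtain $\P(\Omega_0,\,\widehat u\in U_R)\le Ce^{-cR^2}$. Summing over $R=2^kr$
gives $\P(\nm{\widehat u}\ge r)\le Ce^{-cr^2}+e^{-m}$ for $r\ge1$. By
\eqref{eq:U} the event is empty unless $m\ge cr^2$. This proves \eqref{eq:tail}.

\paragraph{Step 3: quadratic expansion.}
We now work along an admissible sequence. It is enough to prove each claim along
a further subsequence of any subsequence, so we may assume that $J\to J_\infty$.
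Let $\Delta=\partial\ell(0)$. By \eqref{eq:dom} and \eqref{eq:jensen},
\begin{equation}\label{eq:lyap}
\E\sint\nm{\partial\log\lambda_{0,i}}^q\lambda_i\,dt\le Cn^{1-q/2}\longrightarrow0 .
\end{equation}
By Proposition \ref{prop:info} and \ref{F3}, $\Delta$ converges in law to
$\mathcal N(0,J_\infty)$.

Fix $u\in\R^p$, which eventually lies in $U$, and set
$\sigma_i=u\cdot\partial\log\lambda_{0,i}$. Integrating \eqref{eq:cont} along
$[0,u]$ gives
\[
\sint\big(\sqrt{\lambda_{u,i}}-\sqrt{\lambda_i}
-\tfrac12\sigma_i\sqrt{\lambda_i}\big)^2dt=o_\P(1).
\]
Hence
\begin{equation}\label{eq:H}
H(u)^2=\tfrac14u^\top Ju+o_\P(1),\qquad
\sint(w_i-\tfrac12\sigma_i)^2\lambda_i\,dt=o_\P(1).
\end{equation}
By \ref{F3}, $2\sint w_i\,dM_i=u\cdot\Delta+o_\P(1)$ and
$\sint(w_i-\frac12\sigma_i)^2dN_i=o_\P(1)$. By \eqref{eq:lyap},
$\sint|\sigma_i|^qdN_i=o_\P(1)$. So the largest value of $|w_i|$ at an event of
type $i$ is $o_\P(1)$.

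Splitting at $|\sigma_i|=\varepsilon$ shows that the mean of
$|\sint\sigma_i^2\,dM_i|$ is $O(\varepsilon+\varepsilon^{2-q}n^{1-q/2})$ for
every $\varepsilon>0$. So this integral is $o_\P(1)$, and
$\sint w_i^2\,dN_i=\frac14u^\top Ju+o_\P(1)$. We insert these estimates in the
identity
\[
\log Z(u)=2\sint w_i\,dM_i-H(u)^2+2\sint\big(\log(1+w_i)-w_i\big)\,dN_i .
\]
Since $2(\log(1+w)-w)=-w^2+O(|w|^3)$ near zero, we obtain
\begin{equation}\label{eq:lan}
\log Z(u)=u\cdot\Delta-\tfrac12u^\top Ju+o_\P(1).
\end{equation}

This expansion is uniform on balls. Indeed, by \eqref{eq:P1}, Morrey's inequality
and $F(0)=1$, the fields $F$ are tight in the space of continuous functions on a
closed ball. The fields $\exp\{(u\cdot\Delta-\frac12u^\top Ju)/q\}$ are tight as
well, and they are bounded away from zero in probability. The difference of the
two tends to zero in probability at each point, hence uniformly, and we may take
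logarithms.

\paragraph{Step 4: conclusion.}
With the constants of Proposition \ref{prop:sep}, choose $R$ such that
$Ce^{-cR^2}\le1/2$. For $\nm u=R$, that proposition and \eqref{eq:H} force
$u^\top J_\infty u\ge4cR^2$. So every limit point of $J$ is at least $4c\,\Id$,
and $I_T\succeq cD^2$ eventually.

The variables $\widehat u$ and $J^{-1}\Delta$ are tight, and
$Z(\widehat u)\ge Z(J^{-1}\Delta)$ with probability tending to one. The uniform
version of \eqref{eq:lan} gives
$(\widehat u-J^{-1}\Delta)^\top J(\widehat u-J^{-1}\Delta)\le o_\P(1)$, that is,
$\widehat u=J^{-1}\Delta+o_\P(1)$.

The deterministic matrix $O=I_T^{1/2}D^{-1}J^{-1/2}$ is orthogonal, and we may
assume that it converges. We have
\[
\xi_T=OJ^{-1/2}\Delta,\qquad
I_T^{1/2}(\MLE-\ts)=OJ^{1/2}\widehat u,\qquad
I_T^{-1/2}=D^{-1}J^{-1/2}O^\top .
\]
So $\xi_T$ converges in law to $\xi$. The third point of the theorem follows from
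these identities, the uniform version of \eqref{eq:lan} and
Proposition \ref{prop:info}. Finally
$\nm{I_T^{1/2}(\MLE-\ts)}\le C\nm{\widehat u}$. After decreasing $c$, the bound
\eqref{eq:tail} makes $\psi(I_T^{1/2}(\MLE-\ts))$ bounded in $L^2$ for each
$\psi\in\mathcal G_c$, uniformly over $\kappa$-regular designs. This proves
\eqref{eq:clt}.\qed

\section{Proof of Theorem \ref{theo:glm}}\label{app:glm}

\paragraph{Regularity and sufficiency.}
Take $A=\Id+G_T$. On the relevant compact intervals, $\varrho_i$ and
$|\varrho_i'|$ are bounded above and away from zero. So $m\asymp1+T$, and
\ref{D1} and \ref{D4} hold. Since $|b_\mu-b|\le C\nm{\mu-\ms}$, the integrand in
\ref{D2} is at least $c\sum_i((\mu-\ms)\cdot\varphi_i(X(t)))^2$. As $\Theta_1$ is
bounded, \ref{D2} follows. Moreover,
\[
\sint\nm{A^{-1/2}\varphi_i(X(t))}^2dt=\operatorname{tr}(A^{-1}G_T)\le p_1,\qquad
\nm{A^{-1/2}\varphi_i}\le Cn^{-1/2}.
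\]
This gives \ref{D3}. It also gives \ref{D5}, because $(\sqrt{\varrho_i})'$ is
uniformly continuous.

Thus one value of $\kappa$ works for all paths and all $T$, and \eqref{eq:tail}
gives the tail bound. Under (i) we have $n\to\infty$, so Theorem \ref{theo:main}
gives (ii), which implies (iii). The same theorem applies at every interior
$\mu$, which gives (iv). The left side of \eqref{eq:clt} is bounded uniformly in
the path and in $T$. So the unconditional statement follows by dominated
convergence.

\paragraph{Necessity.}
Suppose that (i) fails. Since $G_T$ increases with $T$, there is $L$ such that
the compact sets $\{\nm\e=1:\e^\top G_T\e\le L\}$ are nonempty and nested. Take
$\e$ in their intersection and set $\e'=(\e,0)$. From $I_T\preceq CD^2$ we see
that $I_T^{1/2}\e'$ is bounded. As $\Theta$ is bounded,
$\e'\cdot I_T^{1/2}(\MLE-\ts)$ is bounded by a constant. So (iii) fails, and so
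does (ii).

Now let $\theta'=\ts+\delta\e'$ be interior, with $\delta>0$. Let $Z_T$ be the
likelihood ratio of $\theta'$ to $\ts$, and set
$\Xi_T=\sint(\lambda_{\theta',i}-\lambda^\star_i)^2/\lambda^\star_i\,dt$. Then
$\Xi_T\le C\delta^2L$. The variable $Z_T^2e^{-\Xi_T}$ is the terminal value of
the stochastic exponential of
$\sum_i\int((\lambda_{\theta',i}/\lambda^\star_i)^2-1)\,dM_i$. Hence
$\E^XZ_T^2\le e^{C\delta^2L}$ for all $T$. By the Cauchy--Schwarz inequality,
events whose probability tends to zero under $\ts$ have the same property under
$\theta'$. No estimator can be consistent at both points, so (iv) fails.\qed

\section{Proof of Theorem \ref{theo:erg}}\label{app:erg}

\paragraph{Step 1: the design.}
Take $A=T\,\Id$ with $T\ge1$. On the compact set of pairs $(s,\e)$ with $s\ge0$,
$\nm\e=1$ and $\ms+s\e\in\Theta_1$, define
\[
\phi_{s,\e}(x)=1\wedge s^{-2}|g_{\ms+s\e}(x)-g_{\ms}(x)|^2\quad(s>0),\qquad
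\phi_{0,\e}(x)=1\wedge|\e\cdot\nabla g_{\ms}(x)|^2 .
\]
This is continuous in $(s,\e)$, and $\pi(\phi_{s,\e})>0$ by \eqref{eq:ident}. By
monotone convergence, each pair has a neighborhood $\mathcal V$ with
$\pi(\inf_{\mathcal V}\phi)>0$. By compactness there are finitely many functions
$\phi_l$ with values in $[0,1]$ and $\pi(\phi_l)>0$, such that each $\phi_{s,\e}$
dominates one of them.

Let $\mathcal E_T$ be the event that the averages over $[0,T]$ of $\Upsilon(X)$,
of $|g^\star(X)|\wedge1$ and of the $\phi_l(X)$ are all within a factor $2$ of
their means under $\pi$, which are positive. The integrand in \ref{D2} is
$s^2\phi_{s,\e}(X(t))$. So on $\mathcal E_T$, conditions \ref{D1}--\ref{D3} hold
with a deterministic $\kappa$, and $m\asymp T$. Almost surely $\mathcal E_T$
occurs for all large $T$. The upper limits in \ref{D4} and \ref{D5} are almost
surely at most
\[
\sum_i\pi\big(g_i^\star\ind\{g_i^\star\notin[1/L,L]\}\big)
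\quad\text{and}\quad
\pi\Big(\sup_{\nm{\mu-\ms}\le\delta}\sum_i
\nm{\nabla\sqrt{g_{\mu,i}}-\nabla\sqrt{g_{\ms,i}}}^2\Big).
\]
Both tend to zero by dominated convergence, with a multiple of $\Upsilon$ as
dominating function. So almost every path is admissible as $T\to\infty$.

\paragraph{Step 2: the limit of the information.}
Fix a unit vector $\e\in\R^p$ and set
$\dot\lambda_i=\e\cdot\nabla\lambda_{\ts,i}$. The function
$\Phi_L(x,y)=x[y/x]_L^2$ is Lipschitz on $\{x\ge0\}$. By Jensen's inequality, as
in Lemma \ref{lem:jensen}, we have for large $T$
\begin{equation}\label{eq:qmom}
\E^X\sint|\dot\lambda_i/\lambda^\star_i|^q\lambda_i^\star\,dt
\le\int_0^T\Upsilon(X(t))\,dt+C\,\E^X|N(T)|\le CT .
\end{equation}
Therefore
\begin{equation}\label{eq:trunc}
0\le\e^\top I_T\e-\E^X\sint\Phi_L(\lambda^\star_i,\dot\lambda_i)\,dt\le CL^{2-q}T .
\end{equation}
Let $\lambda^R(t)$ and $\dot\lambda^R(t)$ be computed with the same baseline, but
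only from the clusters whose immigrant arrives in $(t-R,t)$. With the integrable
function $\kk_2=\kk+\kk*|\Psi|$,
\begin{equation}\label{eq:window}
\E^X\big[|\lambda^\star-\lambda^R|(t)+|\dot\lambda-\dot\lambda^R|(t)\big]
\le\int_{R<s<t}\kk_2(s)\,|b(t-s)|\,ds .
\end{equation}
So replacing $(\lambda^\star,\dot\lambda)$ by $(\lambda^R,\dot\lambda^R)$ in
\eqref{eq:trunc} costs at most $C_LT\int_R^\infty\kk_2$. For $t>R$, the quantity
$\E^X\Phi_L(\lambda_i^R(t),\dot\lambda_i^R(t))$ is a fixed measurable functional
of the path on $[t-R,t]$. Its mean under $\overline X$ is finite, since
$\Phi_L(x,y)\le L^2x$. By ergodicity, its time average converges to the same
quantity for the stationary process.

The two error bounds also hold for the stationary process, per unit of time and
in expectation. In particular $\Gamma$ is finite. Letting $T$, then $R$, then $L$
tend to infinity gives $I_T/T\to\Gamma$ almost surely.

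\paragraph{Step 3: conclusion.}
Since $I_T\succeq cD^2$ eventually, $\Gamma$ is invertible. The conditional
statement follows from \eqref{eq:clt} and \eqref{eq:tail}. Let $\psi$ be
continuous with polynomial growth. By \eqref{eq:tail}, the variable
$\ind_{\mathcal E_T}\E^X\psi(\sqrt T(\MLE-\ts))$ is bounded by a constant, so its
mean tends to $\E\psi(\Gamma^{-1/2}\xi)$. On $\mathcal E_T^c$ we use
$\sqrt T\nm{\MLE-\ts}\le C\sqrt T$, together with $\P(\mathcal E_T^c)=O(T^{-k})$
for all $k$, which follows from \eqref{eq:rate}.\qed

\section{Proof of Theorem \ref{theo:null}}\label{app:null}

\paragraph{Step 1: ratio limits.}
By Harris recurrence, $S_T\to\infty$. The ratio ergodic theorem \cite{ADR} states
that $S_T^{-1}\int_0^T\phi(X(t))\,dt\to\nu(\phi)$ almost surely, for
$\phi\in L^1(\nu)$ and any initial law. Applying it to indicators of sets of
large finite measure gives $S_T/T\to0$.

We need a version for path functionals. Let $\Phi\ge0$ be a bounded measurable
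functional of a path on $[0,R]$, and suppose that $\phi(x)=\E_x\Phi$ is
$\nu$-integrable. The variables $\int_k^{k+1}\Phi(X(t+\cdot))\,dt$ and
$\int_k^{k+1}\phi(X(t))\,dt$ are bounded and known at time
$k+\lceil R\rceil+1$. They have the same conditional mean given the past at time
$k$. By L\'evy's extension of the Borel--Cantelli lemma \cite{Freedman}, a sum of
bounded nonnegative adapted variables and the sum of their conditional means
either both converge or are asymptotically equivalent. We apply this in each
residue class modulo $\lceil R\rceil+1$ and obtain
\begin{equation}\label{eq:ratio}
\frac1{S_T}\int_0^T\Phi(X(t+\cdot))\,dt\longrightarrow\E_\nu\Phi
\quad\text{almost surely}.
\end{equation}
By linearity this extends to bounded signed $\Phi$ with $\E_\nu|\Phi|<\infty$.

\paragraph{Step 2: the design.}
Take $A=\operatorname{diag}(T\,\Id,S_T\,\Id)$. For large $T$ we have $n=S_T$ and
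$m\asymp T$. The baseline is bounded above and away from zero, so \ref{D1} and
\ref{D4} hold. Condition \ref{D3} follows from
\[
\nm{A^{-1/2}\nabla b_{\mu,i}(t)}\le T^{-1/2}+S_T^{-1/2}\Upsilon_0(X(t)).
\]
Also $|g_\mu-g_{\ms}|\le C\nm{\mu-\ms}$. So the upper limit in \ref{D5} is at
most
\[
C\delta^2+C\,\nu\Big(\sup_{\nm{\vartheta-\vartheta^\star}\le\delta}\sum_i
\nm{\nabla f_{\vartheta,i}-\nabla f_{\vartheta^\star,i}}^2\Big),
\]
which tends to zero with $\delta$ by dominated convergence. The integrand in
\ref{D2} is at least $c\nm{b_\mu-b}^2$. We expand this square, and apply the
covering argument of Appendix \ref{app:erg} to $(\nu,f_\vartheta)$. For large $T$
and all $\mu$, this gives
\[
\int_0^T\nm{b_\mu-b}^2dt\ge T\nm{\omega-\omega^\star}^2
+cS_T\nm{\vartheta-\vartheta^\star}^2
-CS_T\nm{\omega-\omega^\star}\nm{\vartheta-\vartheta^\star}.
\]
Since $S_T=o(T)$, the last term is negligible compared with the sum of the first
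two, and \ref{D2} holds. So almost every path is admissible, with a deterministic
$\kappa$.

\paragraph{Step 3: the limit of the information.}
The bounds \eqref{eq:qmom}, \eqref{eq:trunc} and \eqref{eq:window} remain valid,
since $\Upsilon$ is bounded here. The $\vartheta$-block of $I_T$ is
\[
\sint\nabla f_{\vartheta^\star,i}(X(t))\nabla f_{\vartheta^\star,i}(X(t))^\top\,
\E^X\big[1/\lambda_i^\star(t)\big]\,dt .
\]
The baseline is bounded above and away from zero. So by \eqref{eq:window},
replacing $\lambda^\star$ by $\lambda^R$ costs at most $CS_T\int_R^\infty\kk_2$.
After this replacement, \eqref{eq:ratio} shows that the block divided by $S_T$
tends to the matrix indexed by $R$ in the definition of $\Gamma_1$. These
matrices therefore form a Cauchy family as $R\to\infty$, and the
$\vartheta$-block divided by $S_T$ tends to their limit $\Gamma_1$.

Next, let $\e$ be a unit vector with no $\vartheta$-component. We couple $N$ with
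the Hawkes process of constant baseline $\omega^\star$, so that the two share the
clusters arriving at rate $b_i\wedge\omega_i^\star$. Let
$(\lambda^0,\dot\lambda^0)$ be the corresponding quantities for that process.
Then
\[
\E^X\int_0^T\big(|\lambda^\star-\lambda^0|+|\dot\lambda-\dot\lambda^0|\big)dt
\le C\int_0^T|f_{\vartheta^\star}(X(t))|\,dt=o(T).
\]
We apply \eqref{eq:trunc} to both processes, and Theorem \ref{theo:erg} to a
constant covariate. This shows that the $(\omega,\eta)$-block of $I_T/T$ tends to
$\Gamma_0$.

Finally, by H\"older's inequality, \eqref{eq:qmom} and the lower bound on
$\lambda^\star$, each entry of the off-diagonal block is at most
\[
\E^X\sint\Upsilon_0(X(t))\,|\dot\lambda_i/\lambda_i^\star|\,dt
\le CS_T^{1-1/q}T^{1/q}=o\big(\sqrt{S_TT}\big),
\]
because $q>2$.

\paragraph{Step 4: conclusion.}
Since $I_T\succeq cD^2$ eventually, $\Gamma_0$ and $\Gamma_1$ are invertible. The
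conditional limit follows from \eqref{eq:clt}, \eqref{eq:tail} and Step 3. This
limit does not depend on the path, and $S_T$ is a function of the path. So
$(S_T/s_T,\sqrt{S_T}(\widehat\vartheta_T-\vartheta^\star))$ converges in law to
$(S,\Gamma_1^{-1/2}\xi)$ with independent components. The last claim follows from
the continuous mapping theorem.\qed

\end{document}
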